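# Group Recommendations: An Exact Threshold and Weighted Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lev and Tennenholtz proposed axioms for recommending a joint choice to a group in a trust network, and stated an impossibility theorem and a characterization of a group random walk. We sharpen the first and replace the second by a classification.

Their impossibility concerns systems in which $n$ like-minded members outweigh $\alpha n$ outsiders, for $\alpha>1$. We let the members outweigh $n+a(n)$ outsiders, for any nonnegative function $a$. We assume that opposite outside opinions cancel, as their proof does, and that the margin by which outsiders prevail is smallest at $n=1$. The axioms are then compatible exactly when $a$ stays below that margin.

We also observe that the axioms of their characterization are inconsistent as stated. We prove that eight axioms, including transitivity of comparisons between options, characterize the random walks that weight opinions inside the group by a factor $\lambda$, with a tie-breaking sign. The group random walk is the only internally consistent system in this family.

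## 1 Introduction

Online services often advise several people at once, such as a family choosing a film or friends choosing a restaurant. Some of these people have an opinion, and the others rely on acquaintances who may or may not belong to the group. A designer must decide how much more an opinion should count when its holder is in the group. The axiomatic approach lets us ask which answers are compatible with our other requirements.

Lev and Tennenholtz [6] began this study. Their first theorem says that a system satisfying some basic axioms cannot give members a multiplicative advantage over outsiders, let sufficiently many outsiders prevail, and be consistent across partitions of the group. Their second says that a different list of axioms singles out a group random walk. They close by asking for models with more than two outcomes, and for a characterization of systems that keep the members' advantage while relaxing consistency.

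We first locate the boundary of the impossibility. Suppose that $n$ members must outweigh $n+a(n)$ outsiders, and must yield to $n+b(n)$ outsiders when enough of the group is undecided, where $b(n)\ge b(1)\ge1$. If opposite outside opinions cancel, the axioms are compatible if and only if $a(n)<b(1)$ for all $n$ (Theorem 1). Thus every unbounded advantage is impossible, however slowly it grows. The impossibility also needs only a small consequence of anonymity, positive response and independence of irrelevant nodes. The form of cancellation matters: under the narrower form printed in [6], the impossibility stated there holds for some parameters and fails for others (Proposition 3).

We then turn to random walks. The axioms of the characterization in [6] cannot all hold (Proposition 1). We keep four of them, weaken positive response, and drop *proportional inclusiveness*, the axiom that prescribes linear aggregation. We add three qualitative requirements, chiefly that comparisons among several options be transitive. The resulting systems are exactly the weighted group random walks (Theorem 2). Internal consistency selects the unweighted one, while for suitable parameters others satisfy both group power axioms of [6] (Theorem 3).

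## 2 Related Work

The model is due to Andersen et al. [2], following axiomatic work on ranking systems [1]. They characterize the random walk for a single agent using trust propagation, scale invariance and a neighborhood consensus axiom. We adapt the last of these, and we use the elimination of intermediate nodes found in [2, 6]. Andersen et al. also consider a transitivity axiom, which compares sets of arbitrary nodes and contributes to an impossibility. Ours compares only sets of nodes without outgoing edges, and these sets may overlap.

The closest work is [6], and we know of no later strengthening of its theorems. The negative half of Theorem 1 refines its argument, which passes to a minimal positively recommended subgroup. The matching construction is new. Random walks have since been studied axiomatically in liquid democracy [3, 9], and centrality measures have been extended to groups [4]. These works assign weight or importance to nodes, and do not treat recommendations to a subgroup.

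Two ideas in Theorem 2 come from outside the study of networks. Transitive comparisons of sets that ignore common elements underlie qualitative probability [5], and also the characterization of approval voting by Maniquet and Mongin [7]. Deriving additive scores from consistency across disjoint electorates is the method of Young [10]. Pivato [8] carries it out in ordered abelian groups, without a continuity axiom.

## 3 Preliminaries and Model Definitions

**Definition 1.** A **voting network** $G=(N,V_+,V_-,E)$ is a finite directed multigraph without loops, with disjoint sets $V_+,V_-\subseteq N$ of *voters*. The other nodes are *nonvoters*. An edge $(u,v)$ means that $u$ trusts $v$. The *label* $\sigma(v)$ is $1$ on $V_+$, $-1$ on $V_-$, and $0$ elsewhere. An *abstainer* is a nonvoter without outgoing edges. A *terminal* is a voter or an abstainer.

**Definition 2.** A **group recommendation system** assigns a value $R_G(C)\in\{+,0,-\}$ to every network $G$ and group $C\subseteq N$.

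We identify these values with $1,0,-1$. Two nodes are *on the same side* if both are in $C$ or both are outside it. A *partition* always has at least two parts, all nonempty. We write $\operatorname{lex}(z_1,\dots,z_k)$ for the sign of the first nonzero entry, or $0$ if there is none.

The random walk from a node $c$ follows uniformly chosen outgoing edges until it is at a terminal. It may never stop. Let $p_c(t)$ be the probability that it stops at $t$, and let $r_c=\sum_t\sigma(t)p_c(t)$. The *inside* and *outside support* of $C$ are the rational numbers
$$x=\sum_{c\in C}\sum_{t\in C}\sigma(t)p_c(t),\qquad y=\sum_{c\in C}\sum_{t\notin C}\sigma(t)p_c(t).$$

**Definition 3.** A **weighted group random walk** is one of the systems
$$W^{\lambda,\tau}=\operatorname{lex}(\lambda x+y,\ \tau x)\quad(0\le\lambda<\infty),\qquad W^{\infty,0}=\operatorname{lex}(x,y).$$
Here $\tau\in\{-1,0,1\}$, with $\tau=1$ if $\lambda=0$ and $\tau=0$ if $\lambda$ is irrational. The **group random walk** is $W^{1,0}=\operatorname{sgn}\sum_{c\in C}r_c$.

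The definition in [6] prints $\operatorname{sgn}\sum_c\operatorname{sgn}r_c$, but the proof and example there use $W^{1,0}$.

## 4 The Axioms and their Motivation

### 4.1 The Basic Axioms

The first four axioms come from [6], where Axioms 2 and 3 are combined into one.

**Axiom 1. Anonymity** – *Names do not matter.* Isomorphisms preserve recommendations, and exchanging $V_+$ with $V_-$ negates them.

**Axiom 2. Positive Response** – *New support helps.* Suppose that $R_G(C)\ge0$ and that $t\in V_+\setminus C$ receives no edge from $C$. Then $R_G(C\cup\{t\})=+$. Also, $C$ is recommended $+$ after an edge $(c,t)$ is added from any nonvoter $c\in C$.

**Axiom 3. Cancellation** – *Opposite outside opinions offset each other.* If $c\in C$ is a nonvoter, $t\in V_+\setminus C$ and $t'\in V_-\setminus C$, then adding the edges $(c,t)$ and $(c,t')$ preserves the recommendation of $C$.

**Axiom 4. Independence of Irrelevant Stuff (IIS)** – *Only possible influences matter.* The recommendation of $C$ is preserved by deleting a nonmember that is unreachable from $C$, or an edge that leaves a voter.

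We restrict Axiom 2 to nonvoters $c$ because Axiom 4 makes edges from voters irrelevant. We call the case of Axiom 3 in which $t$ and $t'$ initially have no incoming edges **isolated cancellation**. Only this case is formally stated in [6], but Step 3 of the impossibility proof there cancels voters trusted by several members. We treat both versions.

**Axiom 5. Faithfulness** – *An individual follows unopposed evidence.* A group consisting of one voter is recommended that voter's label. If a nonvoter has at least one outgoing edge, and its edges lead to distinct voters with a common label, then on its own it is recommended that label.

Axioms 1, 2 and 4 imply Axiom 5. Indeed, the empty group and a lone abstainer get $0$ by IIS and anonymity, and we can then add the voter, or the edges one at a time.

### 4.2 Group Power Axioms

**Definition 4** ([6]). A **star group** consists of $n\ge1$ voters with a common label and $m\ge0$ nonvoters $u_1,\dots,u_m$. Each $u_i$ has one edge to every voter in the group, one edge to every node of a set $D^i$, and no other outgoing edges. The sets $D^i$ are pairwise disjoint and consist of outside voters with the opposite label.

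Fix integer-valued functions $a\ge0$, $b\ge1$ and $\rho\ge1$ on the positive integers.

**Axiom 6. $a$-centripetal** – *Members have an advantage.* A star group with $|D^i|\le n+a(n)$ for all $i$ is recommended the label of its voters.

**Axiom 7. $(b,\rho)$-centrifugal** – *The advantage has limits.* A star group with $m\ge\rho(n)$ and $|D^i|\ge n+b(n)$ for all $i$ is recommended the opposite label.

For $\alpha\ge1$, $\beta>1$ and $r>0$, the $\alpha$-centripetal and $(\beta,r)$-centrifugal axioms of [6] are the case
$$a(n)=\lfloor\alpha n\rfloor-n,\qquad b(n)=\lceil\beta n\rceil-n,\qquad \rho(n)=\lceil rn\rceil.\tag{1}$$

A partition is *positive* if all its parts are recommended $+$, and *negative* if all are recommended $-$. As in the proof in [6], it may have any number of parts.

**Axiom 8. Internal Consistency** – *Uncontested agreement of the parts binds the whole.* A group with a positive partition and no negative partition is recommended $+$, and likewise with the signs exchanged.

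### 4.3 Influence Structure Axioms

The next two axioms are from [2, 6]. We make the treatment of loops explicit.

**Axiom 9. Trust Propagation** – *An intermediary can be bypassed.* Let $u\ne v$ be nonvoters. Suppose that the edges leaving $v$ are $(v,w_1),\dots,(v,w_k)$, with $k\ge1$, and that there are exactly $k$ copies of $(u,v)$. Replacing these copies by $(u,w_1),\dots,(u,w_k)$, and discarding loops, preserves all recommendations.

**Axiom 10. Scale Invariance** – *Trust is relative.* Multiplying the multiplicities of all edges leaving a nonvoter by the same positive integer preserves all recommendations.

The last axiom of [6], proportional inclusiveness, includes the following case. Suppose that the only edges lead from a nonvoter $u\in C$ to $s$ distinct outside voters, one edge to each. Take $s$ copies of the network without $u$. The group consisting of all copies of $C\setminus\{u\}$ and one copy of each of the $s$ voters must get the same recommendation as $C$.

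**Proposition 1.** *No system satisfies Axioms 1, 2, 4 and proportional inclusiveness.*

*Proof.* Let $C=\{u,w\}$, where $w$ votes $-$, and let $t_1,t_2$ be outside $+$ voters. For $s\in\{1,2\}$, let $u$ have edges to $t_1,\dots,t_s$. Proportional inclusiveness produces a group with $s$ voters of each sign and no edges, which gets $0$ by IIS and anonymity. So $C$ gets $0$ both before and after $(u,t_2)$ is added, contrary to positive response. ∎

We use the following three axioms instead. The first restricts the neighborhood consensus of [2] to one side of the group's boundary, and extends it to abstention.

**Axiom 11. Consensus** – *An agent may adopt the view of unanimous peers.* Suppose that a nonvoter $u$ has at least one outgoing edge, and that all its edges lead to terminals on its own side with a common label. Deleting these edges and giving $u$ that label preserves the recommendation of $C$.

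**Axiom 12. Abstention** – *Indifferent company changes nothing.* If $t$ is an abstainer, then $R_G(C\cup\{t\})=R_G(C)$.

For the last axiom, imagine agents who have tried several options and need nobody's advice. Let $X$ be those who liked one option, and $Y$ those who liked another. When the two options are compared, agents who liked both or neither abstain.

**Axiom 13. Coherence** – *Comparisons of options form a ranking.* Fix a graph and a group $C$, and let $T$ be the set of nodes without outgoing edges. For $X,Y\subseteq T$, write $X\succeq Y$ if $C$ is recommended $+$ or $0$ when $V_+=X\setminus Y$ and $V_-=Y\setminus X$. Then $\succeq$ is transitive.

**Lemma 1.** *The operations in Axioms 4 and 9–12 preserve $x$, $y$, and $r_c$ for every member $c$. Those in Axioms 9 and 10 also preserve $p_c(t)$ for every voter $t$.*

*Proof.* IIS and scaling do not alter the members' walks, and abstainers contribute nothing to any of the sums. Under consensus, a walk through $u$ stops one step earlier, with the same label and on the same side.

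Trust propagation omits the visit to $v$ after each step from $u$ to $v$. Discarding loops omits repeated visits to $u$. If only loops remain at $u$, then walks through $u$ reach no voter, either before or after the change. ∎

**Proposition 2.** *Remove any one of Axioms 1, 4, 5 and 9–13, other than Axiom 10. Some system that is not a weighted group random walk satisfies the remaining seven.*

*Proof.* We give one system for each removed axiom.

- **Anonymity:** $\operatorname{sgn}\sum_{c\in C}\mu(c)r_c$, for a nonconstant positive function $\mu$ of node names.
- **IIS:** $W^{1,0}$ when $|N|$ is even, and $W^{2,0}$ otherwise.
- **Faithfulness:** the constant $0$.
- **Abstention:** $W^{1,0}$ when $|C|$ is even, and $W^{2,0}$ otherwise.
- **Trust propagation:** $W^{1,0}$, computed after merging parallel edges.
- **Consensus:** the majority among voters $t$ with $p_c(t)>0$ for some $c\in C$.
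- **Coherence:** $\operatorname{sgn}\sum_{c\in C}\operatorname{sgn}r_c$.

The retained invariance axioms follow from Lemma 1 and the definitions. Anonymity and faithfulness are immediate where required. Coherence holds for the first six systems, since they compare $X$ and $Y$ by additive weights.

The first four systems violate the removed axiom. The next two give $0$ to a lone nonvoter with two edges to one $+$ voter and one edge to a $-$ voter. The last gives $0$ to two nonvoters who trust only outside voters and have values $1$ and $-1/3$. In both examples $x=0<y$, so every weighted group random walk gives $+$. ∎

## 5 An Exact Impossibility Result

Whether the group power axioms can hold together turns out to depend on a single inequality.

**Theorem 1.** *Suppose that $b(n)\ge b(1)$ for all $n$.*

1. *If $a(k)\ge b(1)$ for some $k$, no system satisfies cancellation, faithfulness and Axioms 6–8.*
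2. *If $a(n)<b(1)$ for all $n$, some system satisfies all of Axioms 1–8.*

In case (1) of Section 4.2, the function $a$ is unbounded when $\alpha>1$ and zero when $\alpha=1$. The theorem therefore contains the impossibility of [6], with cancellation as in Axiom 3.

For the positive half we need a way to impose internal consistency without losing the basic axioms. Given a system $F$, define its *closure* by induction on the size of the group:
$$\widehat F_G(C)=\operatorname{sgn}\bigl(2P(C)-2M(C)+F_G(C)\bigr).\tag{2}$$
Here $P(C),M(C)\in\{0,1\}$ indicate whether $C$ has a positive, respectively negative, partition under $\widehat F_G$.

Call $F$ *local* if $F_G(S)$ is unaffected by adding edges that leave nodes outside $S$. Call a family of groups *persistent* if every partition of a group in the family has a part in the family.

**Lemma 2.** *Let $F$ be local and satisfy Axioms 1–4. Then $\widehat F$ satisfies Axioms 1–4 and 8. The same holds with isolated cancellation in place of Axiom 3. Moreover, if $F_G$ has a constant nonzero value on a persistent family, then $\widehat F_G$ has that value on the family.*

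*Proof.* Internal consistency follows from (2). Anonymity, IIS and either form of cancellation follow by induction on $|C|$, because an operation allowed for $C$ is also allowed for each subgroup $S$. The only exception is cancellation at a node $c\notin S$, and this preserves $F(S)$ by locality.

Consider either operation in Axiom 2. It suffices to show that $P$ does not decrease and $M$ does not increase. Indeed, $F$ does not decrease, so then neither does $\widehat F$. If initially $\widehat F(C)=0$, then $P(C)=M(C)$ and $F(C)=0$. In that case $F$ becomes $+$, and so does $\widehat F$.

When an edge $(c,t)$ is added, $F(S)$ does not decrease for any $S\subseteq C$, by positive response or locality. Induction in (2) gives the same for $\widehat F(S)$, and the claims about $P$ and $M$ follow.

When $t$ joins the group, we use induction on $|C|$. For the empty group, $\widehat F(\emptyset)=0$ and $\widehat F(\{t\})=F(\{t\})=+$. In general, a positive partition of $C$ extends to one of $C\cup\{t\}$ by adding the part $\{t\}$. In a negative partition of $C\cup\{t\}$, the part containing $t$ is $S\cup\{t\}$ for some $S\subsetneq C$. The induction hypothesis forces $\widehat F(S)=-$, so $S\ne\emptyset$. Removing $t$ therefore leaves a negative partition of $C$.

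Finally, suppose that $F=+$ on a persistent family. By induction on size, every partition of a group in the family has a part with $\widehat F=+$. Hence $M=0$, and (2) gives $+$. The other sign is symmetric. ∎

*Proof of Theorem 1.* Steps 1 and 2 prove the first statement, and Steps 3 and 4 prove the second.

**Step 1: Find negative blocks in a positive group.**
Take a star group with $k$ voters labeled $+$, with $k\rho(1)$ nonvoters, and with $|D^i|=k+b(1)$ for all $i$. The network has no other nodes or edges. This group gets $+$ by Axiom 6.

A *block* is a subgroup consisting of a single nonvoter, or of one voter and $\rho(1)$ nonvoters. Every block gets $-$. To see this, let each of its nonvoters cancel its edges to $+$ voters outside the block against equally many edges to $D^i$. A single nonvoter is left with edges to $b(1)$ distinct $-$ voters, so faithfulness applies. A block with a voter becomes a star group with $n=1$ and $|D^i|=1+b(1)$, so Axiom 7 applies.

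**Step 2: Take a minimal positive subgroup.**
Call a nonempty subgroup *heavy* if it has at least $\rho(1)$ times as many nonvoters as voters. The heavy subgroups form a persistent family that contains the whole group. Let $S$ be a minimal heavy subgroup recommended $+$.

By minimality, $S$ has no positive partition. It is a disjoint union of blocks and is not itself a block, so it has a negative partition. Internal consistency now gives $-$, a contradiction.

**Step 3: Build a system with a bounded bonus.**
Now suppose that $A=\max_n a(n)<b(1)$. For a nonvoter $c\in C$, count edges with multiplicity and put
$$g_C(c)=\sum_{(c,v)\in E}\sigma(v)+\Bigl(A+\frac12\Bigr)\operatorname{sgn}\sum_{(c,v)\in E,\ v\in C}\sigma(v).$$
Define
$$F_G(C)=\operatorname{lex}\Bigl(\sum_{\text{nonvoters }c\in C}g_C(c),\ \sum_{v\in C}\sigma(v)\Bigr).$$
This system is local and satisfies anonymity, cancellation and IIS. In Axiom 2, adding the edge raises the first entry by one, and adding the voter raises the second by one. In each case the other entry is unchanged, so positive response holds. By Lemma 2, $\widehat F$ satisfies Axioms 1–4 and 8, and hence also Axiom 5.

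**Step 4: Check the star groups.**
By anonymity, we may assume that the voters of the star group are labeled $+$.

Under the hypothesis of Axiom 6, consider the subgroups $S$ that contain a voter. They form a persistent family. Each nonvoter $u_i\in S$ has $g_S(u_i)=n-|D^i|+A+\frac12>0$, and the second entry is positive. Thus $F=+$ on this family.

Under the hypothesis of Axiom 7, consider the subgroups $S$ that contain a nonvoter. They too form a persistent family. Each nonvoter $u_i\in S$ has $g_S(u_i)\le-b(n)+A+\frac12<0$. Thus $F=-$ on this family.

In both cases the family contains the star group, so Lemma 2 gives the required value of $\widehat F$. ∎

**Example 1.** Let $b(n)=3n$ and $\rho(n)=n$. The constant advantage $a(n)=2$ is attainable, but $a(n)=\lfloor\log_2n\rfloor$ is not. Suppose that eight friends liked a restaurant, and that each of eight undecided friends trusts all of them and eleven critics of their own. The logarithmic advantage sends the party to the restaurant. Yet after cancellation, any pair of one satisfied and one undecided friend faces four critics, and is told to stay away.

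The closure also shows what happens under the narrower form of cancellation.

**Proposition 3.** *Replace Axiom 3 by isolated cancellation.*

1. *If $\rho(1)=1$ and $a(k)\ge b(1)$ for some $k$, then Axioms 3–8 are incompatible.*
2. *For the functions (1) with $1<\alpha<\beta$, Axioms 1–8 are compatible if and only if $r>1$.*

*Proof.* If $\rho(1)=1$, every block in Step 1 has exactly one nonvoter. Use IIS to delete the other nonvoters. Each voter to be cancelled then has just one incoming edge, so isolated cancellation suffices, and Step 2 is unchanged. This proves the first statement, and the second for $r\le1$.

Let $r>1$ and choose $\gamma\in(\alpha,\beta)$. Give a voter $v$ weight $\mu_C(v)=\gamma$ if at least two distinct nonvoters of $C$ have edges to it, and weight $1$ otherwise. Put
$$h_C(c)=\sum_{(c,v)\in E,\ v\text{ a voter}}\mu_C(v)\sigma(v),\qquad s=\sum_{v\in C}\sigma(v).$$
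With $c$ ranging over the nonvoters of $C$, define
$$F_G(C)=\operatorname{lex}\Bigl(s+\sum_c\operatorname{sgn}h_C(c),\ s,\ \sum_ch_C(c)\Bigr).$$
This system is local and satisfies anonymity, IIS and isolated cancellation. Each operation in Axiom 2 raises some entry and lowers none. So Lemma 2 applies.

Consider a subgroup $S$ of a star group with $+$ voters, and suppose that $S$ has $j$ voters and $l$ nonvoters.

In the centripetal case, use the persistent family given by $j\ge1$. If $l\ge2$, every $h_S(u_i)$ is at least $(\gamma-\alpha)n>0$. If $l\le1$, the first entry is nonnegative and the second is positive. Either way $F(S)=+$.

In the centrifugal case, use the persistent family given by $l>j$. It contains the star group because $r>1$. Every $h_S(u_i)$ is at most $(\gamma-\beta)n<0$, so the first entry is $j-l<0$. Hence $\widehat F$ satisfies both group power axioms. ∎

## 6 The Recommendation Systems that Work

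We now give up cancellation and keep only faithfulness from positive response. The influence structure axioms then leave just two choices: the relative weight of an inside opinion, and a tie-breaking sign.

**Theorem 2.** *A system satisfies anonymity, IIS, faithfulness, trust propagation, scale invariance, consensus, abstention and coherence if and only if it is a weighted group random walk.*

*Proof.*

**Part 1: From the axioms to the walk.**
Let $R$ satisfy the axioms. By IIS and Lemma 1, we may assume that voters have no outgoing edges. An *instance* is a pair $I=(G,C)$, taken up to isomorphism. Write $I+J$ for the disjoint union of both networks and groups, and $\bar I$ for $I$ with its labels negated.

A *move* is an operation from Axioms 4 and 9–12, or its inverse. Moves preserve $R$, $x$ and $y$. A move on $I$ is also a move on $I+J$.

**Step 1: Flatten the network.**
Call an instance *flat* if every edge leads from a member to a terminal. We show that moves make any instance flat.

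Process the nodes in any order, skipping those that are terminals when their turn comes. When processing $v$, consider in turn each node $u$ with an edge to $v$. Suppose that $u$ has $l$ such edges and that $v$ currently has $k$ outgoing edges. Scale $u$ by $k$ and $v$ by $l$, and apply trust propagation. Once this has been done for every $u$, the node $v$ has no incoming edges.

No later step creates an edge into $v$, since new edges lead only to nodes that already have incoming edges. Terminals remain terminals. At the end, therefore, every edge leads to a terminal. The nonterminals outside the group are unreachable, and we delete them.

It follows that
$$R(I+J)=R(I)\quad\text{whenever $J$ has no voters.}\tag{3}$$
Indeed, flatten $J$ and add all its abstainers to the group. Consensus turns its remaining nodes into abstainers. All nodes of $J$ can then leave the group and be deleted.

**Step 2: Construct an additive value.**
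Fix a graph and a group, with $T$ as in Axiom 13. Write $R(\sigma)$ for the recommendation under a labeling $\sigma\in\{-1,0,1\}^T$. We prove the following *sum rule*:

> If $\sigma$, $\sigma'$ and $\sigma+\sigma'$ are labelings and $R(\sigma),R(\sigma')\ge0$, then $R(\sigma+\sigma')\ge0$, with equality only if $R(\sigma)=R(\sigma')=0$.

At each $t\in T$, the integers $\sigma(t)+\sigma'(t)$, $\sigma'(t)$ and $0$ differ pairwise by at most one. Subtracting their minimum gives the indicator functions of sets $X,Y,Z$ with $1_X-1_Y=\sigma$ and $1_Y-1_Z=\sigma'$. Then $X\succeq Y\succeq Z$, so $X\succeq Z$, which says that $R(\sigma+\sigma')\ge0$.

If equality holds, anonymity gives $Z\succeq X$. Transitivity then gives $Y\succeq X$ and $Z\succeq Y$, so $R(\sigma)=R(\sigma')=0$. This proves the rule. By anonymity it also holds with the inequalities reversed. In particular, $R(\sigma')=0$ implies $R(\sigma+\sigma')=R(\sigma)$.

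The labeling of $I+J$ is the sum of one supported on $I$ and one supported on $J$. The sum rule and (3) therefore give
$$R(J)=0\ \Rightarrow\ R(I+J)=R(I),\qquad R(I)=R(J)=+\ \Rightarrow\ R(I+J)=+.\tag{4}$$

Call $I$ and $J$ equivalent if $R(I+K)=R(J+K)$ for every instance $K$. Let $[I]$ be the class of $I$, and let $\Gamma$ be the set of classes. Disjoint union makes $\Gamma$ a commutative monoid, whose zero is the class of the empty instance. Moves preserve classes, and $R$ is constant on each class. By (4), $[I]=0$ exactly when $R(I)=0$.

Anonymity gives $R(I+\bar I)=0$, so $\Gamma$ is a group with $-[I]=[\bar I]$. The classes recommended $+$ are closed under addition by (4). They include exactly one of $[I]$ and $-[I]$ whenever $[I]\ne0$. Hence $\Gamma$ is a totally ordered abelian group, and
$$R(I)=\operatorname{sgn}[I].$$
Such a group is torsion-free, so it embeds in the ordered rational vector space $\Gamma\otimes\mathbb Q$.

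The class is also additive in the labeling. Let $\sigma$, $\sigma'$ and $\sigma+\sigma'$ be labelings of one graph and group, and take three disjoint copies of these. The labelings $(\sigma,-\sigma,0)$ and $(\sigma',0,-\sigma')$ both get $0$ by anonymity. By the sum rule, so does $(\sigma+\sigma',-\sigma,-\sigma')$. Thus $[\sigma+\sigma']=[\sigma]+[\sigma']$, and consequently
$$[\sigma]=\sum_{t\in T}\sigma(t)\,[1_{\{t\}}].\tag{5}$$

**Step 3: Compute the value.**
Let $\iota$ be the class of a group consisting of one isolated $+$ voter. Let $\omega$ be the class of a group consisting of one nonvoter with a single edge, leading to an outside $+$ voter. We show that
$$\Delta(I):=[I]-x\iota-y\omega$$
is always zero.

The function $\Delta$ is preserved by moves and is additive over disjoint unions. By (5) it is linear in the labeling, since the walks do not depend on the labels in $T$. It vanishes on an isolated terminal. This holds by the definition of $\iota$ for a voter in the group, by IIS for a voter outside it, and by (3) for an abstainer.

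Let $I$ be flat, and let $t$ be a terminal with incoming edges $e_1,\dots,e_l$. To *split* $t$, redirect each $e_i$ to a new terminal $t_i$ with the same label and side as $t$, keeping $t$ itself. Call the result $I'$. We claim that $\Delta(I')=\Delta(I)$. Starting from $I'$, perform three moves for each $i$:

1. By consensus in reverse, make $t_i$ a nonvoter with a single edge to $t$.
2. By trust propagation, redirect $e_i$ to $t$.
3. By consensus, make $t_i$ a terminal again.

The result is $I$ together with $l$ isolated terminals, which proves the claim.

After flattening and splitting, any instance is a disjoint union of isolated terminals and *fans*. A fan is one nonvoter member with $q\ge1$ edges to $q$ distinct terminals, its leaves. By linearity, it suffices to treat a fan with one $+$ leaf and $q-1$ abstaining leaves. By abstention, we may put all the leaves on the side of the $+$ leaf. They are now interchangeable, so $q$ times $\Delta$ of this fan equals $\Delta$ of the same fan with all leaves labeled $+$.

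If these leaves are inside the group, consensus turns the latter fan into isolated terminals. If they are outside, that fan, together with an isolated outside voter, arises by splitting from a member with $q$ parallel edges to one outside $+$ voter. By scale invariance this instance has class $\omega$, and it has $(x,y)=(0,1)$. In both cases $\Delta=0$. We conclude that
$$R(I)=\operatorname{sgn}(x\iota+y\omega)\quad\text{for every instance }I.$$

**Step 4: Read off the weight.**
Faithfulness gives $\iota,\omega>0$. Put
$$\lambda=\sup\{q\in\mathbb Q:q\omega\le\iota\}\in[0,\infty].$$
Let $\tau=\operatorname{sgn}(\iota-\lambda\omega)$ if $\lambda$ is rational, and $\tau=0$ otherwise. In particular, $\tau=1$ if $\lambda=0$.

For rational $q$, the sign of $\iota-q\omega$ is $+$ if $q<\lambda$, is $-$ if $q>\lambda$, and is $\tau$ if $q=\lambda$. Taking $q=-y/x$ shows that $R=W^{\lambda,\tau}$ when $x>0$. The case $x<0$ follows by negating the labels. When $x=0$, both systems give $\operatorname{sgn}y$.

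**Part 2: From the walk to the axioms.**
Each $W^{\lambda,\tau}$ is anonymous, and it satisfies Axioms 4 and 9–12 by Lemma 1. It is faithful because it gives $+$ to both $(x,y)=(1,0)$ and $(x,y)=(0,1)$.

For coherence, let $\phi(X)$ be the pair $(x,y)$ under the labeling $1_X$. The network comparing $X$ with $Y$ has supports $\phi(X)-\phi(Y)$. So $\succeq$ compares fixed linear images of $\phi(X)$ and $\phi(Y)$ lexicographically, and is transitive. ∎

Part 2 also shows how these systems rank any number of options from approval ballots: the score of an option is computed from the set of agents who like it. We next determine how the axioms of Section 4.2 restrict the weight.

**Theorem 3.** *Let $R=W^{\lambda,\tau}$, and let $\alpha\ge1$, $\beta>1$ and $r>0$.*

1. *$R$ is internally consistent if and only if $(\lambda,\tau)=(1,0)$. Thus the group random walk is the only system satisfying Axioms 1, 4, 5 and 8–13.*
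2. *$R$ is $\alpha$-centripetal if and only if $\lambda\ge\alpha$.*
3. *Put $\lambda^*=r\beta/(1+\beta+r)$. Then $R$ is $(\beta,r)$-centrifugal if $\lambda<\lambda^*$, and is not if $\lambda>\lambda^*$.*

*Proof.*

**Part 1: Internal consistency.**
The quantity $s=x+y=\sum_{c\in C}r_c$ is additive over the parts of a partition, so $W^{1,0}$ is internally consistent.

Suppose that $\lambda<1$, and choose a rational $p$ with $\frac12<p<\frac1{1+\lambda}$. Take a group with one $+$ voter $v$ and $m$ nonvoters. Each nonvoter sends a fraction $p$ of its edges to $v$ and the rest to an outside $-$ voter. The subgroup $\{v\}$ gets $+$, and so does every nonempty subgroup without $v$. So the group has a positive partition and no negative one. But for the whole group, $\lambda x+y=\lambda(1+mp)-m(1-p)$, which is negative for large $m$.

Now suppose that $\lambda\ge1$ and $(\lambda,\tau)\ne(1,0)$. Take a group with $+$ voters $v,v'$, a $-$ voter $w$, and three nonvoters:

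- $u_1$ has a single edge, to $w$;
- $u_2$ has one edge to $w$ and one to an outside $+$ voter;
- $u_3$ has one edge to $v'$ and one to an outside $-$ voter.

Their values are $r_{u_1}=-1$ and $r_{u_2}=r_{u_3}=0$. The whole group has $x=y=0$ and gets $0$. Its parts $\{v,u_1,u_2\}$ and $\{v',w,u_3\}$ have $(x,y)=(1,-1)$ and $(\frac12,-\frac12)$, respectively. They get the same nonzero recommendation, so it remains to exclude a partition of the opposite sign.

If $\lambda>1$ or $\tau=1$, both parts get $+$, and no subgroup with $x\ge0$ and $s\ge0$ gets $-$. Consider a negative partition. Every part without $w$ has $x\ge0$, so it must have $s<0$. It therefore contains $u_1$ and neither $v$ nor $v'$. Such a part exists, so the part containing $w$ contains $v$ and $v'$ but not $u_1$. That part has $s=1$ and $x\ge\frac12$, a contradiction.

If $(\lambda,\tau)=(1,-1)$, both parts get $-$. In a positive partition every part has $s\ge0$. These values sum to zero, so every part has $s=0$, and hence $x<0$. This is impossible for a part without $w$.

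**Part 2: Group power.**
A star group with $+$ voters has $x>0$, so $W^{\infty,0}$ always recommends $+$ to it. For finite $\lambda$,
$$\lambda x+y=\lambda n+\sum_{i=1}^m\frac{\lambda n-|D^i|}{n+|D^i|}.\tag{6}$$
If $\lambda\ge\alpha$ and all $|D^i|\le\alpha n$, this is positive. If $\lambda<\alpha$, give all the ratios $|D^i|/n$ one rational value in $(\lambda,\alpha]$. Then (6) is negative for large $m$. This proves the second statement.

The number $\lambda+r(\lambda-\beta)/(1+\beta)$ has the sign of $\lambda-\lambda^*$. If $\lambda<\lambda^*$, then $\lambda<\beta$. Under the centrifugal hypothesis each summand in (6) is at most $(\lambda-\beta)/(1+\beta)<0$, and $m\ge rn$. So (6) is at most $n$ times that number, and is negative.

If $\lambda>\lambda^*$, take $m=\lceil rn\rceil$ and $|D^i|=\lceil\beta n\rceil$. As $n$ grows, (6) divided by $n$ tends to the same number, which is now positive. ∎

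**Example 2.** For $\beta=6$ and $r=4$ we have $\lambda^*=24/11>2$. So $W^{2,0}$, which counts a walk twice when it ends inside the group, is both $2$-centripetal and $(6,4)$-centrifugal. It is not internally consistent. By (4), however, it respects the agreement of subgroups that lie in separate components of the network.

## 7 Discussion and Conclusions

Our results describe two ways to favor the members of a group. A designer who keeps faithfulness, cancellation and internal consistency, and who lets outsiders sometimes prevail, can give members only a bounded additive advantage on star groups. A designer who accepts the axioms of Theorem 2 can give them a multiplicative advantage. That designer must use a weighted random walk, and loses internal consistency as soon as inside and outside opinions are treated differently, even in ties.

The second choice has a further cost: no weighted walk satisfies Axiom 2 or Axiom 3. Take two nonvoters, one trusting an outside $+$ voter and the other an outside $-$ voter. Giving the first an edge to another $+$ voter leaves the tie in place, while giving it an opposite pair of edges breaks the tie. What remains true is that changing a vote from $-$ to $+$ never lowers a recommendation.

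Several questions remain open. We do not know whether scale invariance follows from the other seven axioms of Theorem 2. We have not determined the exact compatibility condition when $b(n)<b(1)$ for some $n$. Finally, our treatment of several options uses approval ballots, and it would be useful to know which systems arise when experienced agents report rankings.
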